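\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\bm{A}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mD}{\mathcal{D}}
\newcommand{\step}[1]{\medskip\noindent\underline{\bf #1}\par\smallskip}

\title{Incremental Tensor-Train Compression of Streaming Data\\
with Near-Optimal Accuracy and Ranks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental tensor-train (TT) methods compress a stream of snapshots by appending
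vectors to the cores of a common TT basis. For snapshots with $d$ modes that arrive
in TT format, Shang, Guo and Peng proved that a per-core tolerance $\tau$ gives an
error of at most $\sqrt d\,\tau$ on every snapshot. Their theorem does not limit the
ranks, which can grow with the length of the stream even for highly compressible
data. We give a deterministic method that also works on TT cores and only appends to
them, and that controls error and ranks together. Let the snapshots have norm at most
one, and suppose that some TT basis of rank $r$, chosen with knowledge of the whole
stream, approximates each of them within $\epsilon/(1+\eta)$. Our method approximates
each of them within $\epsilon$. Its root-mean-square rank is
$O(r\eta^{-2}\Lambda\log^3(r\Lambda/\eta))$, where $\Lambda=\log(15/(\eta\epsilon^2))$.
This bound is independent of the order, the mode sizes, the input ranks and the number
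of snapshots. The largest rank obeys the same bound with an extra factor $\log(4d)$.
The method solves convex programs whose number and size are polynomial and do not
depend on the length of the stream. We also prove that no deterministic method that
only appends can avoid a rank overhead of order $\log(1/\epsilon)$, or an overhead of
order $\log d$ in the largest rank.
\end{abstract}

\section{Introduction}

Low-rank solvers for high-dimensional parametric equations return each solution in a
compressed form, such as the tensor-train (TT) format \cite{oseledets}. A
reduced-order model needs one basis that represents all of these solutions. When they
are produced one after another, it is natural to build the basis incrementally and
without expanding any of them. The result is judged by two quantities: the largest
error on a snapshot, and the TT ranks of the basis.

Several methods update a TT representation as data arrive. TT-ICE \cite{ttice} carries
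the project-and-enrich idea of the incremental SVD \cite{brand} over to dense tensor
snapshots. Shang, Guo and Peng \cite{sgp} introduced LR-iTT, which acts directly on
TT-formatted snapshots. They proved that a per-core tolerance $\tau$ gives an error of
at most $\sqrt d\,\tau$ for every snapshot with $d$ modes, provided that the
accumulated tensor is never rounded. Wu and Peng \cite{wupeng} use this estimate to
analyze a hyper-reduced model. Other recent methods modify the existing basis, through
alternating least squares \cite{takeda}, randomized range finding \cite{martinez} or
periodic rounding \cite{kishimoto}. Randomized sketching \cite{stta,mwz} gives error
bounds relative to the best approximation of a given rank. Those bounds concern the
Frobenius norm of the entire tensor rather than its worst snapshot.

The guarantee of \cite{sgp} addresses only the first of the two quantities. The error
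can always be lowered by lowering $\tau$, and the question is what this costs in rank.
As we show in Section~\ref{sec:compare}, LR-iTT can have unbounded ranks at accuracy
$\epsilon$ on a stream that admits rank two at accuracy $2\epsilon/\sqrt d$. Rounding
reduces the ranks, but the theorem then no longer applies. For streams of vectors,
comparisons with the best subspace in hindsight are known
\cite{boutsidis,bhaskara,esfandiari,consistent}. We are not aware of such a comparison
for the worst snapshot error of an incremental TT method. The additional difficulty is
that the $d$ subspaces are nested, so that what is discarded at one core perturbs the
data seen by all later cores.

In this paper we replace the scalar tolerance at each core by a positive definite
matrix. The matrices are chosen jointly by a convex program, and they are ordered
along the train. Because of this ordering, each core can absorb the errors of the
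earlier cores within its own tolerance, and no factor $\sqrt d$ arises. Our results
are the following.
\begin{itemize}
\item \textbf{A joint guarantee for error and ranks.}
For any $\eta\in(0,1]$, the method reaches error $\epsilon$ on every snapshot, with
ranks within a factor $\eta^{-2}$ times polylogarithmic terms of the best offline
ranks for error $\epsilon/(1+\eta)$ (Theorem~\ref{thm:main}). Thus the loss in
accuracy relative to the best offline basis drops from order $\sqrt d$ or more to
$1+\eta$. No rounding is used, and the ranks need not be known in advance
(Corollary~\ref{cor:adaptive}).
\item \textbf{Lower bounds.}
Every deterministic method that only appends to its cores needs a rank overhead of
order $\eta^{-1}\log(1/\epsilon)$ in the worst case. It also needs an overhead of
order $\log d$ in its largest rank (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:background} fixes the notation and the offline benchmark.
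Section~\ref{sec:algorithm} describes the method and compares it with earlier ones.
Its error, ranks and cost are analyzed in Section~\ref{sec:theory}. The lower bounds
are proved in Section~\ref{sec:lower}, and Section~\ref{sec:conclusions} lists what
remains open.

\section{Tensor train representations and incremental compression}
\label{sec:background}

We consider snapshots $\bA^1,\dots,\bA^{n_\mu}\in\R^{n_1\times\cdots\times n_d}$ given
in TT format. Throughout, they are scaled so that
\[
\|\bA^k\|_F\le1 .
\]
If each snapshot is normalized separately, all errors below are relative errors.
Logarithms are natural unless a base is shown. The symbol $\preceq$ denotes the Loewner
order, and $N_+(X)$ is the number of positive eigenvalues of a symmetric matrix $X$.
Recall that $N_+$ is monotone in the Loewner order and invariant under congruence.

\subsection{Tensor trains as nested subspaces}

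Let $\mH_i=\R^{n_1}\otimes\cdots\otimes\R^{n_i}$. A \emph{TT frame} is a sequence
$S=(S_1,\dots,S_d)$ of subspaces $S_i\subset\mH_i$ such that
\[
S_i\subset S_{i-1}\otimes\R^{n_i},\qquad S_0=\R .
\]
We write $P_i$ for the orthogonal projector onto $S_i$, so that $P_0=1$ and
$P_i\preceq P_{i-1}\otimes I$. A frame is stored as a sequence of left-orthogonal TT
cores $\mU_1,\dots,\mU_d$. The left unfolding of $\mU_i$ contains the coordinates of an
orthonormal basis of $S_i$ in the basis of $S_{i-1}\otimes\R^{n_i}$. An accumulated
tensor
\[
\bpsi=\mU_1\cdots\mU_d\,\mU_{d+1}\in\R^{n_1\times\cdots\times n_d\times n_\mu}
\]
consists of a frame and a coefficient core $\mU_{d+1}$. Its slices
$\bpsi_k=\bpsi(:,\dots,:,k)$ lie in $S_d$, and the ranks of the representation are
$\dim S_1,\dots,\dim S_d$. Conversely, the column spaces of the first $d$ unfoldings of
a snapshot, or of an accumulated tensor, form a frame. The modewise sum of two frames
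is a frame.

\subsection{Append-only methods and the offline benchmark}

We call a method \emph{append-only} if, on receiving $\bA^k$, it enlarges the spaces of
its frame and then stores an approximation $\bpsi_k\in S_d$. In terms of cores, it adds
orthonormal columns to the left unfolding of $\mU_i$ and pads $\mU_{i+1}$ with zeros.
Earlier slices therefore never change. TT-ICE is append-only. So are both variants
LR-iTT-F and LR-iTT-R of \cite{sgp} when rounding is switched off. They enrich a core
exactly when the Frobenius norm of its local residual exceeds a tolerance $\tau$, and
\cite[Theorem~4.1]{sgp} states that
\begin{equation}\label{eq:sgp}
\|\bA^k-\bpsi_k\|_F\le\sqrt d\,\tau,\qquad k=1,\dots,n_\mu .
\end{equation}

For positive integers $\br=(r_1,\dots,r_d)$, our benchmark is
\begin{equation}\label{eq:width}
\delta_{\br}=\min\Big\{\max_k\operatorname{dist}(\bA^k,S_d):\
S\text{ a TT frame},\ \dim S_i\le r_i\text{ for all }i\Big\}.
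\end{equation}
This is the smallest worst-snapshot error of any accumulated tensor with TT ranks at
most $\br$. We write $\delta_r$ when all $r_i$ equal $r$.

\section{Incremental construction with matrix-valued tolerances}
\label{sec:algorithm}

For a frame, the operators $I-P_i$ satisfy $(I-P_{i-1})\otimes I\preceq I-P_i$, and the
squared projection error of $\bA$ is $\langle\bA,(I-P_d)\bA\rangle$. We relax $I-P_i$
to a positive definite operator $L_i\preceq I$, and we measure the size of the relaxed
subspace by
\[
\phi(L_i)=-\log\det L_i\ge0 .
\]
The method computes such operators and then enriches the cores until $I-P_i$ is bounded
by a multiple of $L_i$ that is close to one. We describe the steps with operators on
$\mH_i$. Section~\ref{sec:complexity} shows that they can all be carried out on TT
cores.

\subsection{The incremental update}

The inputs are a tolerance $\epsilon\in(0,1]$, a slack $\eta\in(0,1]$ and target ranks
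$\br$. Set
\begin{equation}\label{eq:parameters}
\begin{gathered}
\xi=\frac\eta5,\qquad \Lambda=\log\frac{15}{\eta\epsilon^2},\qquad \Phi_i=r_i\Lambda,\\
T_*=\frac{12\Phi_d}{\xi^2},\qquad J=\lceil\log_2(T_*+2)\rceil,\qquad
\beta=\frac{6J^3}{\xi^2}.
\end{gathered}
\end{equation}
For an integer $t\ge0$, let $\nu(t)$ be the number of ones in its binary expansion. We
say that $t\ge1$ has \emph{type} $j$ if $2^j$ is the largest power of two dividing $t$,
and we then put $\pi(t)=t-2^j$. Thus $\nu(t)=\nu(\pi(t))+1$, and the intervals
$(\pi(t),t]$ belonging to integers of one type are pairwise disjoint. Define
\begin{equation}\label{eq:c}
c_{i,t}=\exp\Big(\xi\Big(1+\frac id+\frac{\nu(t)}J\Big)\Big).
\end{equation}
We always have $c_{i,t}\ge e^\xi$, and $c_{i,t}\le e^{3\xi}$ when $t<2^J$.

The method keeps the output frame $S$, a working frame $E$ with $S_i\subset E_i$, a set
$\mD\subset E_d$ of selected snapshots, and one weight for each mode. A run may start
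from any frame $S$, by default the zero frame. Initially $E=S$ and $\mD=\varnothing$.
The superscript $t$ counts the snapshots that trigger an update. We write $P_i^t$ for
the projector onto $S_i$ after update $t$, and $w^t$ for the weights used during that
update. We set
\[
L_i^0=I,\qquad w^0=w^1=(1,\dots,1,d).
\]

\step{(a) Testing the snapshot.}
Project $\bA^k$ onto $S_d$. If the error is at most $\epsilon$, go to step (d).
Otherwise the next update begins, and we denote its number by $t$. Add $\bA^k$ to
$\mD$, and for each $i$ add the column space of its $i$-th unfolding to $E_i$.

\step{(b) Computing the tolerances.}
Solve the following convex program for symmetric operators $L_i$ on $\mH_i$:
\begin{subequations}\label{eq:program}
\begin{align}
\text{minimize}\quad&\sum_{i=1}^d\frac{w_i^t}{\Phi_i}\,\phi(L_i)\\
\text{subject to}\quad
&0\prec L_i\preceq I,\quad\phi(L_i)\le\Phi_i,&&1\le i\le d,\label{eq:budget}\\
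&u^T(L_{i-1}\otimes I)u\le u^TL_iu,&&u\in E_i,\ 2\le i\le d,\label{eq:order}\\
&\langle\bA,L_d\bA\rangle\le e^{-4\xi}\epsilon^2,&&\bA\in\mD.\label{eq:data}
\end{align}
\end{subequations}
If the program is infeasible, stop and report that $\br$ is too small.

The ordering \eqref{eq:order} is imposed only on $E_i$, which keeps the program small.
We then check that it nearly holds on the whole space:
\begin{equation}\label{eq:fullorder}
L_{i-1}\otimes I\prec e^{\xi/d}L_i,\qquad 2\le i\le d .
\end{equation}
If this fails for some $i$, take an eigenvector $u$ of $e^{\xi/d}L_i-L_{i-1}\otimes I$
with nonpositive eigenvalue, add it to $E_i$, and solve \eqref{eq:program} again. We
call this a \emph{refinement}. Lemma~\ref{lem:program} shows that $E$ remains a frame.
Once \eqref{eq:fullorder} holds, denote the minimizer by $L^t=(L_1^t,\dots,L_d^t)$.

\step{(c) Enriching the cores.}
For $i=1,\dots,d$ in this order, form
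\begin{equation}\label{eq:DZ}
\Delta_i=P_{i-1}^t\otimes I-P_i^{t-1},\qquad
Z_i=c_{i,t}L_i^t-(I-P_{i-1}^t\otimes I).
\end{equation}
Here $\Delta_i$ is the orthogonal projector onto the directions that can be appended to
core $i$, and $Z_i$ is the tolerance left over by the earlier cores.
Lemma~\ref{lem:enrich} shows that $Z_i\succ0$. Append to $S_i$ the orthonormal
eigenvectors of $\Delta_iZ_i^{-1}\Delta_i$ whose eigenvalues exceed one, and add them
to $E_i$ as well. Let $p_i^t$ be their number. Then raise the weights of the modes that
were enriched:
\begin{equation}\label{eq:weights}
w_i^{t+1}=w_i^t+w_i^{\pi(t)}\,\frac{p_i^t}{\beta\Phi_i}.
\end{equation}

\step{(d) Updating the coefficient core.}
Let $\bpsi_k$ be the orthogonal projection of $\bA^k$ onto the current space $S_d$, and
append its coordinates to $\mU_{d+1}$.

\begin{algorithm}[t]
\caption{Incremental TT compression with matrix-valued tolerances}\label{alg:main}
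\begin{algorithmic}[1]
\REQUIRE Stream $\{\bA^k\}$ in TT format; $\epsilon,\eta\in(0,1]$; target ranks $\br$;
initial frame $S$.
\ENSURE Accumulated tensor $\bpsi$, or the report that $\br$ is too small.
\STATE $E\leftarrow S$, $\mD\leftarrow\varnothing$, $t\leftarrow0$,
$w^0\leftarrow(1,\dots,1,d)$, $w^1\leftarrow w^0$
\FOR{$k=1,2,\dots$}
 \IF{$\operatorname{dist}(\bA^k,S_d)>\epsilon$}
  \STATE $t\leftarrow t+1$; add $\bA^k$ to $\mD$ and its frame to $E$
  \REPEAT
   \STATE Solve \eqref{eq:program}; stop if it is infeasible
   \STATE If \eqref{eq:fullorder} fails, perform one refinement
  \UNTIL{the last minimizer satisfies \eqref{eq:fullorder}}
  \FOR{$i=1$ to $d$}
   \STATE Add to $S_i$ and $E_i$ the eigenvectors of $\Delta_iZ_i^{-1}\Delta_i$ with
   eigenvalues above one
   \STATE Compute $w_i^{t+1}$ from \eqref{eq:weights}
  \ENDFOR
 \ENDIF
 \STATE Append to $\mU_{d+1}$ the coordinates of the projection of $\bA^k$ onto $S_d$
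\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Comparison with existing incremental algorithms}\label{sec:compare}

Algorithm~\ref{alg:main} takes its projection sweep, zero-padding and coefficient
update from \cite{ttice,sgp}. It differs in how the appended vectors are chosen. The
next proposition shows that no tuning of the scalar tolerance in LR-iTT gives the
guarantee that we seek.

\begin{prop}[Limits of a scalar tolerance]\label{prop:scalar}
Let $\epsilon\le1/2$, and run LR-iTT-F or LR-iTT-R without rounding, initialized from
the first snapshot, with any per-core tolerance $\tau$. Then, for suitable mode sizes,
one of the following holds.
\begin{enumerate}
\item[(i)] On some stream with $\delta_2=0$, a snapshot has error larger than
$\epsilon$.
\item[(ii)] For every $n_\mu$, on some stream of length $n_\mu$ with
$\delta_2\le2\epsilon/\sqrt d$, the first rank equals $n_\mu$.
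\end{enumerate}
\end{prop}

\begin{proof}
Let $x,z$ be orthonormal. If $\tau>\epsilon/\sqrt d$, put $a=\min\{\tau,d^{-1/2}\}$ and
\[
\bA^1=z^{\otimes d},\qquad
\bA^2=a\sum_{i=1}^dz^{\otimes(i-1)}\otimes x\otimes z^{\otimes(d-i)} .
\]
Every unfolding of this two-snapshot tensor has rank at most two. Each local residual of
$\bA^2$ has norm $a\le\tau$, so no core is enriched. Hence $\bpsi_2=0$, and the error
is $a\sqrt d>\epsilon$.

If $\tau\le\epsilon/\sqrt d$, take
$\bA^k=(2\epsilon/\sqrt d)\,e_k\otimes z^{\otimes(d-1)}$ with orthonormal $e_k$. The
zero frame has error $2\epsilon/\sqrt d$. The residual at the first mode always exceeds
$\tau$, so every snapshot adds a column to the first core.
\end{proof}

For $d\ge16$, both streams satisfy $\delta_2\le\epsilon/2$. Theorem~\ref{thm:main} with
$r=2$ and $\eta=1$ then gives error $\epsilon$, with ranks that do not depend on
$n_\mu$.

Several ingredients of our analysis are established techniques. Convex relaxations of
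projectors were used for worst-case subspace fitting in \cite{varadarajan}, and
determinant potentials are standard in online matrix approximation
\cite{cohen,bhaskara,esfandiari}. Lemma~\ref{lem:stability} is Bregman's Pythagorean
inequality \cite{bregman} for the log-determinant divergence \cite{kulis}. The map
$\pi$ comes from the binary decomposition of Bentley and Saxe \cite{bentley}, and the
weights follow the use of exponential costs in online load balancing \cite{aspnes}.
What we add is the ordered relaxation \eqref{eq:program} and its online rounding to
subspaces that are nested both along the train and in time.

\section{Theoretical properties}\label{sec:theory}

We first bound the error and the ranks of Algorithm~\ref{alg:main}, and then its cost.

\subsection{Approximation properties}

The first lemma relates the convex program to the benchmark and locates its minimizer.

\begin{lem}[Properties of the program]\label{lem:program}
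Let $E$ be a frame and let $\mD\subset E_d$ be a set of snapshots.
\begin{enumerate}
\item[(i)] If $\delta_{\br}\le\epsilon/(1+\eta)$, then \eqref{eq:program} is feasible.
\item[(ii)] If \eqref{eq:program} is feasible, it has a unique minimizer, and the range
of $I-L_i$ lies in $E_i$. Every refinement vector at mode $i$ lies in
$E_{i-1}\otimes\R^{n_i}$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $P_i^*$ be the projectors of an optimal frame in \eqref{eq:width}, and put
\[
L_i=I-(1-e^{-\Lambda})P_i^* .
\]
Then $0\prec L_i\preceq I$ and $\phi(L_i)\le r_i\Lambda$. The relation
$P_i^*\preceq P_{i-1}^*\otimes I$ gives \eqref{eq:order}. Since $\eta\le1$, we have
$(1+\eta)^{-2}\le e^{-\eta}=e^{-5\xi}$ and
$e^{-\Lambda}=\xi\epsilon^2/3\le\xi e^{-5\xi}\epsilon^2$. Every snapshot therefore
satisfies
\[
\langle\bA,L_d\bA\rangle\le\delta_{\br}^2+e^{-\Lambda}
\le(1+\xi)e^{-5\xi}\epsilon^2\le e^{-4\xi}\epsilon^2 .
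\]
Part (ii) is proved in Appendix~\ref{app:support}.
\end{proof}

The next lemma is the reason that the errors of the $d$ cores do not accumulate. Note
that the count \eqref{eq:count} does not involve the vectors just appended at the
earlier modes.

\begin{lem}[Residual bound after enrichment]\label{lem:enrich}
In step (c) of update $t$, we have $Z_i\succ0$ for all $i$, and
\begin{align}
I-P_i^t&\preceq c_{i,t}L_i^t,\label{eq:invariant}\\
p_i^t&=N_+\big(I-P_i^{t-1}-c_{i,t}L_i^t\big).\label{eq:count}
\end{align}
Inequality \eqref{eq:invariant} also holds for $t=0$.
\end{lem}

\begin{proof}
The case $t=0$ follows from $L_i^0=I$ and $c_{i,0}\ge1$. For $t\ge1$ we use induction
on $i$. We have $Z_1=c_{1,t}L_1^t\succ0$. For $i\ge2$, the induction hypothesis and
\eqref{eq:fullorder} give
\[
I-P_{i-1}^t\otimes I\preceq c_{i-1,t}\,L_{i-1}^t\otimes I
\prec c_{i-1,t}\,e^{\xi/d}L_i^t=c_{i,t}L_i^t ,
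\]
so $Z_i\succ0$.

The appended vectors lie in the range of $\Delta_i$. Hence
$\Delta_i'=P_{i-1}^t\otimes I-P_i^t$ is the orthogonal projector onto their complement
within that range. On this complement the quadratic form of $\Delta_iZ_i^{-1}\Delta_i$
is at most one on unit vectors, which means $\|Z_i^{-1/2}\Delta_i'\|_2\le1$. Thus
$Z_i^{-1/2}\Delta_i'Z_i^{-1/2}\preceq I$, that is, $\Delta_i'\preceq Z_i$. By
\eqref{eq:DZ}, this is \eqref{eq:invariant}.

Finally, $\Delta_iZ_i^{-1}\Delta_i$ and $Z_i^{-1/2}\Delta_iZ_i^{-1/2}$ have the same
nonzero eigenvalues. Therefore
\[
p_i^t=N_+\big(Z_i^{-1/2}\Delta_iZ_i^{-1/2}-I\big)=N_+(\Delta_i-Z_i),
\]
and $\Delta_i-Z_i=I-P_i^{t-1}-c_{i,t}L_i^t$.
\end{proof}

To bound the counts, we must control how far the tolerances move. For $L,L'\succ0$, let
$x_j$ be the eigenvalues of $L^{-1/2}L'L^{-1/2}$, and define
\[
D(L',L)=\phi(L')-\phi(L)+\operatorname{tr}\big(L^{-1}(L'-L)\big)
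=\sum_j(x_j-1-\log x_j).
\]
The function $x-1-\log x$ is nonnegative, decreasing on $(0,1]$ and increasing on
$[1,\infty)$. For $0<y\le1$, its values at $x=e^{\pm y}$ are at least
$y^2/2-y^3/6\ge y^2/3$. Consequently,
\begin{equation}\label{eq:chebyshev}
\#\{j:|\log x_j|\ge y\}\le\frac{3}{y^2}\,D(L',L),\qquad 0<y\le1 .
\end{equation}

\begin{lem}[Movement of the tolerances]\label{lem:stability}
Let $L$ and $L'$ be the minimizers of two feasible programs that are solved in this
order during one run. Let $V,V'$ be their optimal values, and let $w$ be the weights of
the first. Then
\begin{equation}\label{eq:pythagoras}
\sum_{i=1}^d\frac{w_i}{\Phi_i}\,D(L_i',L_i)\le V'-V .
\end{equation}
The same holds with $L=L^0$, $w=w^0$ and $V=0$.
\end{lem}

\begin{proof}
The tuple $L^0$ minimizes the program with $\mD=\varnothing$ and the initial frame $E$,
so it needs no separate treatment. Since $E$ and $\mD$ only grow, $L'$ is feasible for
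the first program. The feasible set is convex, so the derivative of the first objective
at $L$ in the direction $L'-L$ is nonnegative. This says that
\[
\sum_i\frac{w_i}{\Phi_i}\operatorname{tr}\big(L_i^{-1}(L_i'-L_i)\big)\le0 .
\]
The left side of \eqref{eq:pythagoras} is therefore at most
$\sum_i(w_i/\Phi_i)\phi(L_i')-V$. The weights only grow and $\phi(L_i')\ge0$, so this
is at most $V'-V$.
\end{proof}

Lemma~\ref{lem:stability} holds for any two times, not only consecutive ones. This
allows us to compare update $t$ with update $\pi(t)$. Each such comparison costs a
factor $e^{\xi/J}$ in accuracy, and at most $J$ of them lead back to time zero.

\begin{lem}[Rank increment]\label{lem:increment}
For every completed update $t$ and every mode $i$,
\[
p_i^t\le\frac{\Phi_i}{\xi}
\qquad\text{and}\qquad
p_i^t\le\frac{3J^2}{\xi^2}\,D\big(L_i^t,L_i^{\pi(t)}\big).
\]
\end{lem}

\begin{proof}
By \eqref{eq:count}, $p_i^t\le N_+(I-e^\xi L_i^t)$, which is the number of eigenvalues
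of $L_i^t$ below $e^{-\xi}$. By \eqref{eq:budget}, this number is at most $\Phi_i/\xi$.

Since $\pi(t)\le t-1$ and the frame only grows, \eqref{eq:invariant} gives
\[
I-P_i^{t-1}\preceq I-P_i^{\pi(t)}\preceq c_{i,\pi(t)}L_i^{\pi(t)} .
\]
Moreover $c_{i,t}=e^{\xi/J}c_{i,\pi(t)}$. Hence \eqref{eq:count} yields
$p_i^t\le N_+\big(L_i^{\pi(t)}-e^{\xi/J}L_i^t\big)$. This is the number of eigenvalues
$x_j<e^{-\xi/J}$ for the pair $L=L_i^{\pi(t)}$, $L'=L_i^t$. Now apply
\eqref{eq:chebyshev} with $y=\xi/J$.
\end{proof}

Let $V_t$ be the optimal value attained by $L^t$, with $V_0=0$, and let
$W^t=\sum_iw_i^t$. By Lemma~\ref{lem:stability}, $V_t$ is nondecreasing. By
\eqref{eq:budget}, every feasible program solved during update $t$ has value at most
$W^t$.

\begin{lem}[Weights and termination]\label{lem:termination}
Every update $t$ that begins satisfies $t<2^J$ and $W^t\le4d$. Every completed update
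satisfies $t\le T_*$ and $W^{t+1}\le4d$. The total number of refinements in a run is at
most
\[
N_*=1+48\,d^3\xi^{-2}\max_i\Phi_i .
\]
\end{lem}

\begin{proof}
We prove the first two claims by induction. For $t=1$ we have $1<2^J$ and $W^1=2d-1$.
Suppose that update $t$ is completed, with $t<2^J$ and $W^t\le4d$. Then $V_t\le4d$.

By \eqref{eq:weights} and Lemmas~\ref{lem:increment} and~\ref{lem:stability}, for
$1\le a\le t$,
\[
W^{a+1}-W^a
\le\frac{3J^2}{\xi^2\beta}\sum_i\frac{w_i^{\pi(a)}}{\Phi_i}D\big(L_i^a,L_i^{\pi(a)}\big)
\le\frac{V_a-V_{\pi(a)}}{2J}.
\]
The intervals $(\pi(a),a]$ of one type are disjoint, so the corresponding differences
$V_a-V_{\pi(a)}$ sum to at most $V_t$. There are at most $J$ types. Hence
$W^{t+1}\le W^1+V_t/2\le4d$.

Let $\bA$ be the snapshot that triggered update $a\le t$. By step (a),
\eqref{eq:invariant} and \eqref{eq:data},
\[
\epsilon^2<\langle\bA,(I-P_d^{a-1})\bA\rangle\le e^{3\xi}\langle\bA,L_d^{a-1}\bA\rangle,
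\qquad
\langle\bA,L_d^a\bA\rangle\le e^{-4\xi}\epsilon^2 .
\]
The pair $L=L_d^{a-1}$, $L'=L_d^a$ thus has an eigenvalue $x_j<e^{-\xi}$, and
\eqref{eq:chebyshev} gives $D(L_d^a,L_d^{a-1})\ge\xi^2/3$. Since $w_d^{a-1}\ge d$,
Lemma~\ref{lem:stability} gives $V_a-V_{a-1}\ge d\xi^2/(3\Phi_d)$. Summing over $a$ and
using $V_t\le4d$, we obtain $t\le T_*$. Hence $t+1<2^J$, which completes the induction.

Now consider a refinement with vector $u$ at mode $i$. Let $L$ be the minimizer before
it, and suppose that the next program is feasible, with minimizer $L'$. Then
\[
u^T(L_{i-1}\otimes I)u\ge e^{\xi/d}\,u^TL_iu,\qquad
u^T(L_{i-1}'\otimes I)u\le u^TL_i'u .
\]
With $y=\xi/(2d)$, the relations $L_{i-1}'\succ e^{-y}L_{i-1}$ and
$L_i'\prec e^{y}L_i$ therefore cannot both hold. By \eqref{eq:chebyshev}, one of
$D(L_{i-1}',L_{i-1})$ and $D(L_i',L_i)$ is at least $\xi^2/(12d^2)$. All weights are at
least one, so the optimal value rises by at least $\xi^2/(12d^2\max_j\Phi_j)$. The
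optimal values of successive feasible programs are nondecreasing and lie in $[0,4d]$.
At most one refinement is followed by an infeasible program. This gives the bound
$N_*$.
\end{proof}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $\epsilon,\eta\in(0,1]$, and run Algorithm~\ref{alg:main} with target ranks $\br$
on snapshots of norm at most one. With $\Lambda$ and $J$ as in \eqref{eq:parameters},
put
\begin{equation}\label{eq:kappa}
\kappa=\frac{450\,J^3\Lambda}{\eta^2}
=O\Big(\frac{\Lambda}{\eta^2}\log^3\frac{r_d\Lambda}{\eta}\Big).
\end{equation}
\begin{enumerate}
\item[(i)] If $\delta_{\br}\le\epsilon/(1+\eta)$, the algorithm processes the entire
stream.
\item[(ii)] Every processed snapshot satisfies, from the time of its processing onward,
\[
\|\bA^k-\bpsi_k\|_F\le\epsilon .
\]
\item[(iii)] Let $R_i$ be the number of vectors appended to core $i$. For a run that
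starts from the zero frame, this is the $i$-th TT rank of the output. At all times,
\begin{equation}\label{eq:moment}
\frac1d\sum_{i=1}^d\exp\Big(\frac{R_i}{\kappa r_i}\Big)\le4 .
\end{equation}
Moreover,
\begin{equation}\label{eq:ranks}
\Big(\frac1d\sum_{i=1}^d\frac{R_i^2}{r_i^2}\Big)^{1/2}\le2\kappa,\qquad
R_i\le\kappa r_i\log(4d),\qquad R_d\le\kappa r_d\log4 .
\end{equation}
\end{enumerate}
\end{thm}

\begin{proof}
(i) Every program is feasible by Lemma~\ref{lem:program}, and there are finitely many
refinements by Lemma~\ref{lem:termination}.

(ii) A snapshot that triggers no update has error at most $\epsilon$ by step (a).
Suppose that $\bA^k$ triggers update $t$. Since $t<2^J$, \eqref{eq:invariant} and
\eqref{eq:data} give
\[
\|\bA^k-\bpsi_k\|_F^2=\langle\bA^k,(I-P_d^t)\bA^k\rangle
\le e^{3\xi}\langle\bA^k,L_d^t\bA^k\rangle\le e^{-\xi}\epsilon^2 .
\]
Later updates do not change $\bpsi_k$.

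(iii) Let $T$ updates be completed. Fix $i$ and put $g_i=w_i^{T+1}/w_i^0\ge1$. We claim
that
\begin{equation}\label{eq:claim}
R_i=\sum_{t=1}^Tp_i^t\le3\beta\Phi_i\log g_i .
\end{equation}

First consider the updates with $w_i^t\le2w_i^{\pi(t)}$. By Lemma~\ref{lem:increment},
the number $x=p_i^t/(\beta\Phi_i)$ lies in $[0,1]$. Hence \eqref{eq:weights} gives
\[
\log\frac{w_i^{t+1}}{w_i^t}\ge\log\Big(1+\frac x2\Big)\ge\frac25\,x .
\]
The weights never decrease, so these updates contribute at most
$\frac52\beta\Phi_i\log g_i$ to $R_i$.

For each remaining update, the weight of mode $i$ more than doubles between $\pi(t)$
and $t$. The intervals $(\pi(t),t]$ of one type are disjoint, so each of the at most
$J$ types contains at most $\log_2g_i$ such updates. By Lemma~\ref{lem:increment}, they
contribute at most
\[
\frac{J\Phi_i}{\xi}\log_2g_i\le\frac12\beta\Phi_i\log g_i ,
\]
where we used $\beta\ge6J/\xi$. This proves \eqref{eq:claim}.

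By \eqref{eq:parameters}, $3\beta\Phi_i=\kappa r_i$, so $\exp(R_i/(\kappa r_i))\le g_i$.
Since $w_i^0\ge1$, Lemma~\ref{lem:termination} gives $\sum_ig_i\le W^{T+1}\le4d$. This
proves \eqref{eq:moment}. The first bound in \eqref{eq:ranks} follows from
$x^2\le e^x$ for $x\ge0$, and the second from $g_i\le4d$. The third follows from
$g_d\le4$, which holds because $w_d^0=d$.
\end{proof}

The output has left-orthogonal physical cores, so it can be used without change in the
reduced-order models of \cite{sgp,wupeng}. The dimension of such a model is $R_d$,
and its bound in \eqref{eq:ranks} does not depend on $d$.

When the algorithm stops, it has certified that $\delta_{\br}>\epsilon/(1+\eta)$. We
can then \emph{restart}: keep $S$ and $\bpsi$, reset everything else, and process the
current snapshot again with new parameters. In this way only one of $\br$ and
$\epsilon$ has to be prescribed. We write $\kappa(r_d,\epsilon)$ for the quantity
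\eqref{eq:kappa}. It is nondecreasing in $r_d$ and nonincreasing in $\epsilon$.

\begin{cor}[Adaptive ranks or adaptive accuracy]\label{cor:adaptive}
Start from the zero frame, and let $R_i$ be the final TT ranks.
\begin{enumerate}
\item[(i)] Fix $\epsilon$. Start with all target ranks equal to one, and double them at
each restart. Then every snapshot has error at most $\epsilon$. For every $r\ge1$ with
$\delta_r\le\epsilon/(1+\eta)$, inequality \eqref{eq:moment} holds with $\kappa r_i$
replaced by $4r\,\kappa(2r,\epsilon)$.
\item[(ii)] Fix $\br$. Start with $\epsilon=\epsilon_0\in(0,1]$, and replace $\epsilon$
by $\min\{1,(1+\eta)\epsilon\}$ at each restart. Then
\[
\max_k\|\bA^k-\bpsi_k\|_F\le\max\{\epsilon_0,\ (1+\eta)^2\delta_{\br}\},
\]
and \eqref{eq:moment} holds with $\kappa$ replaced by
$\big(2+2\eta^{-1}\log(1/\epsilon_0)\big)\kappa(r_d,\epsilon_0)$.
\end{enumerate}
\end{cor}

\begin{proof}
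Suppose that $\frac1d\sum_i\exp(X_{i,\ell}/b_\ell)\le4$ for each run $\ell$, where
$b_\ell>0$. By convexity of the exponential,
\[
\frac1d\sum_i\exp\Big(\frac{\sum_\ell X_{i,\ell}}{\sum_\ell b_\ell}\Big)\le4 .
\]
It therefore suffices to add the scales in \eqref{eq:moment} over the runs.

In (i), a run with target rank $2^\ell\ge r$ does not stop. Every run thus has
$2^\ell<2r$, and the scales $2^\ell\kappa(2^\ell,\epsilon)$ sum to at most
$4r\kappa(2r,\epsilon)$.

In (ii), a stop at tolerance $\epsilon$ implies $\epsilon<(1+\eta)\delta_{\br}$, so the
next tolerance is below $(1+\eta)^2\delta_{\br}$. A run with $\epsilon=1$ triggers no
update. Since $\log(1+\eta)\ge\eta/2$, there are at most
$2+2\eta^{-1}\log(1/\epsilon_0)$ runs.
\end{proof}

\subsection{Complexity analysis}\label{sec:complexity}

We work in exact arithmetic. The solution of a convex program, including the detection
of infeasibility, is treated as a primitive, and we bound the number and size of these
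programs. Let $n=\max_in_i$, let $s$ bound the TT ranks of the snapshots, and let $R$
be the largest rank of the output.

A snapshot that triggers no update costs one projection sweep, that is,
$O(dn(R+s)^2s)$ operations. The sweep also gives the error, through
$\|\bA^k\|_F^2-\|P_d\bA^k\|_F^2$. This is the cost estimate of \cite{sgp} for one
snapshot, evaluated at our ranks.

By Lemma~\ref{lem:termination}, at most $T_*+1=O(r_d\Lambda/\eta^2)$ snapshots of a run
trigger an update, and at most $T_*+1+N_*$ programs are solved. The working frame
receives the vectors of $S$, the frames of the selected snapshots and the refinement
vectors. Its ranks are therefore at most
\[
M=R+(T_*+1)s+N_*
=O\big(R+(s+d^3)\,\eta^{-2}\Lambda\max_ir_i\big).
\]
We store $E$ by left-orthogonal cores with left unfoldings $Q_i$, and we store each
element of $\mD$ by its coordinates in $E_d$.

By Lemma~\ref{lem:program}(ii), we may take $L_i$ to be the identity on $E_i^\perp$ and
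represent it by its matrix $\widehat L_i$ on $E_i$. Then
$\phi(L_i)=\phi(\widehat L_i)$, and \eqref{eq:order} becomes
\[
Q_i^T(\widehat L_{i-1}\otimes I)Q_i\preceq\widehat L_i .
\]
Each program thus has $d$ matrix variables and $O(d)$ linear matrix inequalities of
order at most $M$. It also has $d$ log-determinant constraints and at most $T_*+1$
scalar linear constraints.

Because $S_{i-1}\subset E_{i-1}$, all operators in \eqref{eq:fullorder} and
\eqref{eq:DZ} leave $E_{i-1}\otimes\R^{n_i}$ invariant and are multiples of the
identity on its orthogonal complement. The test \eqref{eq:fullorder} and step (c) hence
cost $O(d(nM)^3)$ operations each.

In summary, no full tensor is formed. Apart from the projection sweeps and the
coefficient core, the work and the memory are bounded independently of $n_\mu$. For
equal target ranks $r$ and a zero initial frame, \eqref{eq:ranks} shows that the output
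has $O(dn\kappa^2r^2+n_\mu\kappa r)$ entries.

\section{Lower bounds for append-only compression}\label{sec:lower}

Theorem~\ref{thm:main} contains a factor $\log(1/\epsilon)$ in all ranks and a factor
$\log d$ in the largest rank. We now show that each is necessary, even when the error
may exceed the benchmark by an arbitrary constant factor $C$. The first construction
uses geometrically growing inputs, a common device in online lower bounds (compare
\cite{cohen}). The second adapts the nested-subset adversary of Azar, Naor and Rom
\cite{azar} from machine scheduling to TT ranks.

\begin{thm}\label{thm:lower}
Let $C>1$ and $\epsilon\in(0,1/2]$. Consider any deterministic append-only method that
approximates every snapshot within $\epsilon$. The method may know $r$ and $C$. In each
of the following cases there are mode sizes and a stream with $\|\bA^k\|_F\le1$ and
$\delta_r\le\epsilon/C$ on which the final ranks $R_i$ satisfy the stated bound.
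\begin{enumerate}
\item[(i)] For all $d,r\ge1$,
\[
\min_iR_i\ge r\Big\lfloor\frac{\log(1/\epsilon)}{\log C}\Big\rfloor .
\]
\item[(ii)] For $d\ge2$ and $r\ge2\log_2d$,
\[
\max_iR_i\ge\frac r4\Big\lfloor\frac{\log(d/2)}{\log(3C^2)}\Big\rfloor .
\]
\end{enumerate}
\end{thm}

\begin{proof}
Since the method is deterministic, we may choose each snapshot after seeing the current
frame. We end the stream early if the claimed bound has already been reached.

(i) Let $m=\lfloor\log(1/\epsilon)/\log C\rfloor$, which we may assume is positive.
Take $n_1=2rm$ and $n_2=\dots=n_d=1$, so that $S_d\subset\dots\subset S_1$. Choose
$K>C$ with $(K/C)^m\le C$, and put $\sigma=\epsilon K/C>\epsilon$ and $q=1-K^{-2}$. The
stream consists of $r$ blocks. Within a block, the snapshots are
\[
a_j=\sigma\Big(e_j+q\sum_{l<j}K^{j-l}e_l\Big),\qquad j=1,\dots,m .
\]
Here $e_j$ is a unit vector orthogonal to the current space $S_d$ and to all vectors
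$e_l$ chosen earlier, in this or a previous block. Such a vector exists as long as
$\dim S_d<rm$.

The distance from $a_j$ to the current space is at least
$\langle a_j,e_j\rangle=\sigma>\epsilon$. Every snapshot therefore increases
$\dim S_d$, which eventually reaches $rm$. The norms satisfy
\[
\|a_j\|^2=\sigma^2\big(1+q(K^{2j-2}-1)\big)\le(\sigma K^{m-1})^2\le(\epsilon C^m)^2\le1 .
\]
Let $v=\sum_lK^{-l}e_l$, where the sum runs over the vectors chosen in the block. Then
\[
\|a_j-\sigma qK^jv\|^2
\le\sigma^2\Big(K^{-4}+q^2\sum_{l\ge1}K^{-2l}\Big)
=\frac{\sigma^2}{K^2}=\frac{\epsilon^2}{C^2}.
\]
One vector for each block thus shows that $\delta_r\le\epsilon/C$.

(ii) Put $b=\lfloor2C^2\rfloor+1$, so that $2C^2<b\le3C^2$. Let
$h=\lfloor\log(d/2)/\log b\rfloor$, which we may assume is positive, and let
$\rho=\lceil r/2\rceil$. Since $h+1\le\log_2d\le r/2$, we have $\rho+h+1\le r$. Take all
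mode sizes equal to $(hr)^2+r+1$. Fix a unit vector $z$ and orthonormal vectors
$y_1,\dots,y_\rho$. We will force a rank of at least $hr/4$.

Group the first $2b^h$ modes into pairs $(2g-1,2g)$. In round $k=1,\dots,h$ there is an
active interval $I_k$ of $b^{h-k+1}$ pairs, starting with $I_1=\{1,\dots,b^h\}$. For
each $g\in I_k$, choose orthonormal vectors $x_{g,1},\dots,x_{g,\rho}$ that are
orthogonal to $z$ and to all fibers $\mU_{2g-1}(\alpha,:,\alpha')$ of the current core.
While all ranks are below $hr/4$, there are at most $(hr)^2$ such fibers, so the choice
is possible.

Split $I_k$ into $b$ equal subintervals $G$. Let $\bB_G$ be the tensor product of
\[
\rho^{-1/2}\sum_{l=1}^\rho x_{g,l}\otimes y_l
\]
on each pair $g\in G$ and of $z$ on all other modes. The $b$ tensors $\bB_G$ are
orthonormal. The $k$-th snapshot is
\[
\bA^k=\frac\epsilon C\sum_G\bB_G,\qquad\|\bA^k\|_F\le\sqrt3\,\epsilon\le1 .
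\]

Let $\Pi_G$ be the tensor product of the following orthogonal projectors. In mode
$2g-1$, take the projector onto $\operatorname{span}\{x_{g,l}\}_l$ if $g\in G$, and the
projector onto $\operatorname{span}\{z\}$ if $g\in I_k\setminus G$. In all other modes,
take the identity. The $\Pi_G$ have mutually orthogonal ranges, and
$\Pi_G\bA^k=(\epsilon/C)\bB_G$.

Fix $g\in G$, put $i=2g-1$, and suppose that $\dim S_i$ grows by $p$ in this round. The
factor of $\Pi_G$ that acts on the first $i$ modes annihilates the old space $S_i$, by
the choice of the $x_{g,l}$. Hence the $i$-th unfolding of $\Pi_G\bpsi_k$ has rank at
most $p$. The $i$-th unfolding of $\bB_G$ has $\rho$ nonzero singular values, all equal
to $\rho^{-1/2}$. By the Eckart--Young theorem,
\[
\|\Pi_G(\bA^k-\bpsi_k)\|_F^2\ge\frac{\epsilon^2}{C^2}\Big(1-\frac p\rho\Big).
\]
If every $G$ contained a pair with $p\le\rho/2$, the squared error would be at least
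$b\epsilon^2/(2C^2)>\epsilon^2$. So there is a subinterval in which every pair has
$p>\rho/2$, and we take it as $I_{k+1}$. After $h$ rounds, the remaining pair $g$ has
$R_{2g-1}>h\rho/2\ge hr/4$.

It remains to bound $\delta_r$. Delete from each $\bA^k$ the term with $G=I_{k+1}$,
which changes it by $\epsilon/C$ in norm. The intervals of the remaining terms, taken
over all rounds, are pairwise disjoint. Consider the column space of the $i$-th
unfolding of the resulting accumulated tensor. At most one interval has modes on both
sides of the cut, and its term contributes at most $\rho$ dimensions. The terms whose
intervals lie to the right contribute only $z^{\otimes i}$. The terms whose intervals
lie to the left contribute at most one vector for each snapshot. All ranks are thus at
most $\rho+1+h\le r$, and $\delta_r\le\epsilon/C$.
\end{proof}

With $C=1+\eta$, part (i) gives $R_i\ge r\lfloor\eta^{-1}\log(1/\epsilon)\rfloor$. For
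fixed $\eta$, the root-mean-square bound in \eqref{eq:ranks} is therefore optimal up to
a factor $O(\log^3(r\Lambda))$. For fixed $\epsilon$ and $\eta$ and for
$r=\lceil2\log_2d\rceil$, part (ii) shows that the bound on the largest rank is optimal
up to a factor $O((\log\log d)^3)$.

\section{Conclusions}\label{sec:conclusions}

We have shown that a deterministic append-only method can come within a factor $1+\eta$
of the best worst-snapshot error at given TT ranks, for any order and any length of the
stream. For fixed $\eta$ the rank overhead is polylogarithmic, and in the
root-mean-square sense it does not depend on the order. This adds to the error estimate
\eqref{eq:sgp} a rank guarantee that LR-iTT cannot achieve with any choice of its
tolerance. Factors $\log(1/\epsilon)$ and $\log d$ in the overhead are each
unavoidable.

The results are theoretical. The constants are large and have not been optimized, the
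bound on the working ranks contains a factor $d^3$, and we give neither numerical
experiments nor a finite-precision analysis. The upper and lower bounds also leave three
gaps: the factor $J^3$, the difference between $\eta^{-2}$ and $\eta^{-1}$, and the
question whether the two logarithms in the largest rank must multiply or can be made to
add. For practical use, the main open problem is to compute suitable matrix-valued
tolerances by sweeps over the cores, without a general convex solver.

\appendix
\section{Proof of Lemma~\ref{lem:program}(ii)}\label{app:support}

The constraints \eqref{eq:budget} imply $e^{-\Phi_i}I\preceq L_i\preceq I$. The
feasible set is therefore compact and convex. The objective is continuous and strictly
convex on it, so there is a unique minimizer $L$.

Let $\Pi_i$ be the orthogonal projector onto $E_i$, and put
\[
\overline L_i=\Pi_iL_i\Pi_i+I-\Pi_i .
\]
Then $0\prec\overline L_i\preceq I$. Write $L_i$ in blocks $L_{11},L_{12},L_{21},L_{22}$
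with respect to $E_i\oplus E_i^\perp$. Its Schur complement satisfies
\[
0\prec L_{22}-L_{21}L_{11}^{-1}L_{12}\preceq L_{22}\preceq I .
\]
Hence $\det L_i\le\det L_{11}=\det\overline L_i$, that is,
$\phi(\overline L_i)\le\phi(L_i)$.

For $u\in E_i\subset E_{i-1}\otimes\R^{n_i}$ we have
\[
u^T\overline L_iu=u^TL_iu,\qquad
u^T(\overline L_{i-1}\otimes I)u=u^T(L_{i-1}\otimes I)u .
\]
Thus $\overline L$ satisfies \eqref{eq:order}. It satisfies \eqref{eq:data} because
$\mD\subset E_d$. So $\overline L$ is feasible, and its objective value is no larger
than that of $L$. By uniqueness $L=\overline L$, which means that the range of $I-L_i$
lies in $E_i$.

It follows that $L_i$ and $L_{i-1}\otimes I$ both act as the identity on the orthogonal
complement of $E_{i-1}\otimes\R^{n_i}$. Every nonzero vector in this complement is an
eigenvector of the symmetric operator $e^{\xi/d}L_i-L_{i-1}\otimes I$ with eigenvalue
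$e^{\xi/d}-1>0$. An eigenvector with nonpositive eigenvalue is orthogonal to all of
them, so it lies in $E_{i-1}\otimes\R^{n_i}$. \qed

\end{document}
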